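# One, √d or d Passes: The Three Regimes of Sum-of-Non-Convex Optimization in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a strongly convex function on $\mathbb R^d$ is the average of $n$ non-convex functions, each with curvature between $-l$ and $L$. Known variance-reduction bounds charge for the non-convexity through the product $Ll$. We show that when $n$ is much larger than $d$, this product does not determine the complexity.

Away from two thresholds, which we locate up to polynomial factors in $d$, the optimal number of passes over the data is either polylogarithmic, or about $\sqrt d$, or about $d$. We give two algorithms, one that needs no lower smoothness and one that depends only logarithmically on the upper smoothness. We complement them with two lower bounds that hold for all randomized algorithms. The same three regimes appear without strong convexity.

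## 1 Introduction

Variance reduction was designed for averages of convex functions, but it often works when only the average is convex. Allen-Zhu and Yuan [1] asked how much non-convexity the components can have before the problem becomes harder, and whether positive and negative curvature cost the same. They answered with upper bounds for SVRG [11]. We study these questions for the best possible algorithm, on problems with many more components than variables.

The problem is

$$\min_{x\in\mathbb R^d}\Big\{f(x)\stackrel{\rm def}=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

where $f$ is $\sigma$-strongly convex and each $f_i$ is $L$-upper and $l$-lower smooth. For twice differentiable functions, this means $-lI\preceq\nabla^2f_i\preceq LI$. A query returns the value and gradient of one component at one point, and a *pass* is $n$ queries.

**Examples.** In the shift-and-invert approach to PCA [9], each component is a small multiple of $\|x\|^2$ minus a rank-one quadratic, so $l$ can be much larger than $L$. In least squares with a correction for noisy features, a small quadratic is subtracted from each convex loss, so $L$ can be much larger than $l$.

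**Background.** Improving on [9, 19], Allen-Zhu and Yuan [1, Theorems 5.1 and 6.1] proved that SVRG uses

$$\widetilde O\Big(n+\frac L\sigma+\frac{Ll}{\sigma^2}\Big)\tag{1.2}$$

queries. Acceleration [2, 13] lowers this to $\widetilde O\big(n+\sqrt{nL/\sigma}+n^{3/4}(Ll/\sigma^2)^{1/4}\big)$. Alternatively, a cutting-plane method ignores the finite-sum structure and uses $\widetilde O(nd)$ queries. To our knowledge, the smaller of the last two bounds is the best published one.

**Three Regimes.** Let $\mathcal Q$ be the randomized query complexity of (1.1), defined in Section 3. Set

$$\mu=\min\{L,\ l+\sigma\},\qquad N_1=\frac{\mu^2}{\sigma^2},\qquad N_2=\frac{L\mu}{\sigma^2}\ \ge N_1 .$$

**Theorem 1.1.** *There is an absolute constant $C$ for which the following hold.*

* *(a) If $n\ge d^2N_2$, then $\mathcal Q=\widetilde\Theta(n)$.*
* *(b) If $d^CN_1\le n\le d^{-C/\alpha}N_2$ for some $\alpha\in(0,\frac12]$, then $\widetilde\Omega(nd^{1/2-\alpha})\le\mathcal Q\le\widetilde O(n\sqrt d)$.*
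* *(c) If $n\le d^{-C}N_1$, then $\mathcal Q=\widetilde\Theta(nd)$.*

The hidden constants do not depend on $\alpha$. In particular, (b) is tight up to logarithms whenever $\alpha=1/\log d$ is admissible.

For an illustration, let $d=n^\delta$ with $\delta$ a small constant. The three classes below have the same product $Ll$, and the best previous bound for each is $\widetilde O(d)$ passes.

| $L/\sigma$ | $l/\sigma$ | Optimal number of passes |
|---|---|---|
| $n^{0.4}$ | $n^{0.8}$ | $\widetilde\Theta(1)$ |
| $n^{0.8}$ | $n^{0.4}$ | between $d^{1/2-O(\delta)}$ and $\widetilde O(\sqrt d)$ |
| $n^{0.6}$ | $n^{0.6}$ | $\widetilde\Theta(d)$ |

**How Much Non-Convexity Is Free.** Up to polynomial factors in $d$ in the thresholds, Theorem 1.1 answers the question of [1] as follows.

- If $L\ll\sigma\sqrt n$, any amount of non-convexity is free.
- If $\sigma\sqrt n\ll L\ll\sigma n$, it is free up to $l\approx\sigma^2n/L$, which is where (1.2) stops being linear in $n$. The cost then rises to about $\sqrt d$ passes. It rises again, to $d$ passes, at $l\approx\sigma\sqrt n$.
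- If $L\gg\sigma n$, convex components already cost about $\sqrt d$ passes, and non-convexity is free up to $l\approx\sigma\sqrt n$.

**Roadmap.** Section 2 reviews related work and Section 3 fixes the model. Sections 4 and 5 present the algorithms, and Sections 6 and 7 present the lower bounds. Section 8 deduces Theorem 1.1 and its non-strongly convex version. The main proofs are in the appendix.

## 2 Other Related Work

Woodworth and Srebro [22] proved tight dimension-free bounds for convex components. Zhou and Gu [23] showed that the $n^{3/4}$ rate is optimal for linear-span methods under average smoothness. These constructions use dimension at least of order $n$, so they do not address $d\ll n$.

The closest lower-bound technique is the dense weak hiding of Peng, Tang and Jia [18], developed for non-convex and Polyak–Łojasiewicz objectives. They spread a hidden direction over the components so that a constant fraction of them must be read, and they list lower bounds in fixed dimension as an open direction. Our Gaussian sharing follows the same principle. We must also keep the average convex, work in low dimension, and make the noise much less concave than it is convex. Section 7 adapts the wall idea of Bubeck, Jiang, Lee, Li and Sidford [5] from parallel optimization. The counting step in Section 6 is in the spirit of [3].

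On the algorithmic side, Dong, Jiang, Lee, Padmanabhan and Ye [8] combine cutting planes with the entropic and universal barriers. They use $\widetilde O(\sum_id_i)$ queries when each $f_i$ is convex and depends on $d_i$ coordinates, which is $\widetilde O(nd)$ in general. Section 5 draws on Clarkson's constraint sampling [7], the entropic barrier [4, 6], and path following for composite objectives [20]. Its $\sqrt d$ iteration count parallels that of Lee and Sidford [12] for explicit linear programs. The convex case $l=0$ is an endpoint of our theorems; our subject is the dependence on $L$ and $l$.

## 3 Notations

The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its unit ball. Each $f_i$ is differentiable and satisfies

$$-\tfrac l2\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad\forall x,y\in\mathbb R^d .$$

We assume $d\ge2$, $L\ge\sigma>0$ and $l\ge0$. The minimizer satisfies $\|x^*\|^2\le\Theta$, and the accuracy satisfies $0<\varepsilon\le\sigma\Theta/4$. All parameters are known to the algorithm.

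The complexity $\mathcal Q$ is the least $N$ such that some randomized algorithm with at most $N$ queries finds $x$ with $f(x)-f(x^*)\le\varepsilon$, with probability at least $2/3$ on every instance. Queries are unrestricted. Tildes hide powers of $\Lambda=\log(ndL\Theta/\varepsilon)$. By rescaling, $\mathcal Q$ depends only on $n$, $d$, $L/\sigma$, $l/\sigma$ and $\varepsilon/(\sigma\Theta)$.

We always have

$$\Omega(n)\le\mathcal Q\le O(nd\Lambda).\tag{3.1}$$

The upper bound is the center-of-gravity method. For the lower bound, let every component be $\frac\sigma2\|x\|^2$ and add $\pm n\sigma\sqrt\Theta\,x_1$, with a random sign, to one random component. An algorithm that misses this component fails with probability at least $1/2$.

## 4 Probed SVRG for Small Upper Smoothness

In this section $l$ is arbitrary. We show that in low dimension it can be removed from (1.2).

We describe one epoch, after shifting and rescaling so that the snapshot is $0$, $\sigma=1$ and $\|x^*\|\le1$. Following the negation device of [1, Section 6], define the convex non-negative functions

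$$D_i(y)=\tfrac L2\|y\|^2-\big(f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle\big).$$

**Algorithm 1** One epoch of Probed SVRG

1. Query every component at $0$.
2. Draw $k=\Theta(\Lambda)$ probes $y_1,\dots,y_k\sim\mathcal N(0,16I)$. Set $u_i=\max_jD_i(y_j)$ and $U=\frac1n\sum_iu_i$.
3. Set $x_1=0$. For $t=1,\dots,T-1$:
   - pick $i$ with probability proportional to $u_i$;
   - set $\xi=\nabla f(0)+Lx_t-\frac U{u_i}\nabla D_i(x_t)$, omitting the last term if $U=0$;
   - let $x_{t+1}$ be the projection of $x_t-\xi/t$ onto $\mathbb B$.
4. Return $x_T$.

With equal weights $u_i$, the vector $\xi$ is the usual SVRG estimator.

**Theorem 4.1.** *For every $l\ge0$, we have $\mathcal Q=\widetilde O(n+d^2L^2/\sigma^2)$.*

Both of our algorithms rest on the following observation.

**Lemma 4.2.** *Let $D_1,\dots,D_n$ be convex and differentiable, and let $E$ be compact. Suppose a distribution $\pi$ gives mass at least $1/4$ to every closed halfspace that meets $E$. Draw $y_1,\dots,y_k$ independently from $\pi$. With probability at least $1-n(3/4)^k$, every $i$ satisfies $\max_jD_i(y_j)\ge\max_ED_i$.*

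*Proof.* Let $y^\circ$ maximize $D_i$ over $E$. Then $D_i\ge D_i(y^\circ)$ on the set $\{y:\langle\nabla D_i(y^\circ),y-y^\circ\rangle\ge0\}$, which has mass at least $1/4$. Take a union bound over $i$. ∎

Theorem 4.1 is proved in Appendix A.

## 5 Barrier SVRG for Small Lower Smoothness

In this section $l\le L$, and we reduce the dependence on $L$ to a logarithm.

We normalize an epoch so that the snapshot is $0$, $\sigma=1$ and $\langle\nabla f(0),0-x^*\rangle\le1$. This implies $\|x^*\|\le1$. The convex non-negative functions are now

$$D_i(y)=f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle+\tfrac l2\|y\|^2 .$$

**Algorithm 2** One epoch of Barrier SVRG

1. Query every component at $0$. Sample a multiset $S$ of $\lceil\sqrt n\rceil$ independent uniform indices.
2. Let $W=\{y\in\mathbb B:\frac1{|S|}\sum_{i\in S}D_i(y)\le M\}$, where $M=\Theta(\Lambda(1+l))$. Let $b$ be the entropic barrier of $W$.
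3. Set $t=1/L$, and let $x$ be an estimate of the centroid of $W$.
4. Repeat:
   - let $E$ be a small Dikin ellipsoid of $b$ centered at $x$;
   - query every component at $\Theta(\Lambda)$ probes from an exponential distribution on $W$ whose mean is close to $x$;
   - use the resulting importance weights to find an approximate minimizer $y$ of $tf+b$ on $E$;
   - if $y$ lies in the inner half of $E$, return $y$ when $t\ge22d^2$, and otherwise multiply $t$ by $1+1/\sqrt d$;
   - set $x=y$.

**Theorem 5.1.** *If $l\le L$, then $\mathcal Q=\widetilde O\big(n\sqrt d+d^{O(1)}(1+l/\sigma)^2\big)$.*

**High-Level Techniques.** Gaussian probes no longer suffice, because $f$ may grow steeply just outside the region of interest and make all the weights large. The body $W$ is cheap to query, and it keeps the probes where only a few weights are large. Each round of probes then gives cheap access to $\nabla f$ on one Dikin ellipsoid. About $\sqrt d$ such ellipsoids cover the central path. Appendix B specifies the subroutines and proves the theorem.

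## 6 Lower Bound I: Large Upper and Lower Smoothness

When both $L$ and $l$ exceed $\sigma\sqrt n$ by a polynomial in $d$, the finite-sum structure gives no advantage over cutting planes.

**Theorem 6.1.** *There is an absolute constant $C$ such that if $\log n\le d$ and $\min\{L,l\}\ge\sigma\sqrt n\,d^C$, then $\mathcal Q=\Omega(nd)$.*

**High-Level Techniques.** We expand a convex function in many small bumps and split each coefficient into $n$ noisy shares. The function stays hidden near a point until half of the components have been queried near that point. Each pass therefore reveals it on only $O(1)$ tiny cubes, and $\Omega(d)$ cubes are needed to locate the minimizer. The proof is in Appendix C.

## 7 Lower Bound II: Large Product

The next theorem shows that for $l\le L$, the term $L/\sigma+Ll/\sigma^2$ in (1.2) marks a threshold for every algorithm, even in low dimension.

**Theorem 7.1.** *There is an absolute constant $C$ such that if $\alpha\in(0,\frac12]$ and $N_2\ge nd^{C/\alpha}$, then*

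$$\mathcal Q=\Omega\Big(\frac{n\,d^{1/2-\alpha}}{\sqrt{\log(nd)}}\Big).$$

**High-Level Techniques.** The average is a chain of convex links in hidden directions $v_1,\dots,v_T$. Link $j$ is shared among a random set of $m$ components, its owners. They look like all other components until $v_{j-1}$ is known, so finding half of them costs a constant fraction of a pass.

Each owner receives a convex term that dominates its noise, and all $n$ components together cancel these terms. Up to polynomial factors in $d$, this gives $L/\sigma\approx n/\sqrt m$ and $l/\sigma\approx\sqrt m$. The product is about $n$ for every $m$.

The noise of Section 6 cannot be reused here, because an algorithm could query one owner at many points and average the noise away. We instead make each link depend on its hidden direction through a low-degree polynomial, and we share the coefficients of that polynomial. This step costs the factor $d^{-\alpha}$. The proof is in Appendix D.

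## 8 The Three Regimes With and Without Strong Convexity

*Proof of Theorem 1.1.* For (a), use (1.2) if $l+\sigma\le L$ and Theorem 4.1 otherwise, together with (3.1). In (b) we have $N_1<N_2$, so $\mu=l+\sigma<L$, and Theorems 5.1 and 7.1 apply. Part (c) follows from Theorem 6.1 and (3.1). When $d<\log n$, it follows from (3.1) alone. ∎

**Corollary 8.1.** *Suppose $f$ is only convex, has a minimizer with $\|x^*\|^2\le\Theta$, and $\varepsilon\le L\Theta/4$. Then Theorem 1.1 holds with $\sigma$ defined as $4\varepsilon/\Theta$.*

*Proof.* The lower bounds already hold on the $\sigma$-strongly convex subclass. For the upper bounds, add $\frac{\varepsilon}{2\Theta}\|x\|^2$ to each component and solve to accuracy $\varepsilon/2$. This does not increase the norm of the minimizer, and it changes the bounds used above only by constant factors. ∎

Our results leave open the complexity inside the two windows of width $d^{O(1)}$ around $n=N_1$ and $n=N_2$. We have not optimized the exponents of these windows, and Algorithm 2 is not intended for practical use. We also do not know whether the factor $d^{-\alpha}$ can be removed while keeping a polynomial window.

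# Appendix

## A Convergence Analysis for Section 4

*Proof of Theorem 4.1.* Consider one normalized epoch. Every halfspace that meets $2\mathbb B$ has mass at least $1/4$ under $\mathcal N(0,16I)$. By Lemma 4.2, we may assume that $0\le D_i\le u_i$ on $2\mathbb B$. Convexity then gives $\|\nabla D_i\|\le u_i$ on $\mathbb B$. In particular, components with $u_i=0$ contribute nothing there, and $\mathbb E[\xi]=\nabla f(x_t)$.

Since $f$ is convex, $\frac1n\sum_iD_i(y)\le\frac L2\|y\|^2$. Hence $U\le\frac L2\sum_j\|y_j\|^2=O(Ldk)$, except with probability $e^{-\Omega(k)}$. Also $\|\nabla f(0)\|\le L$, so $\|\xi\|\le G$ for some $G=O(Ldk)$.

Put $e_t=\mathbb E\|x_t-x^*\|^2$. Strong convexity gives

$$e_{t+1}\le(1-2/t)\,e_t+G^2/t^2 .$$

By induction, $e_t\le G^2/t$ for $t\ge3$. Take $T=\lceil4G^2/\delta\rceil$, where $\delta$ is a small multiple of $1/\Lambda$. By Markov's inequality, $\|x_T-x^*\|\le1/2$ with probability at least $1-\delta$.

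Each epoch thus halves the bound on the distance to $x^*$, using $O(nk+T)$ queries. Since $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$, it suffices to run $O(\Lambda)$ epochs. ∎

## B Convergence Analysis for Section 5

We analyze one normalized epoch. Let $\delta$ be a small multiple of $1/\Lambda$, and set $M=(1+l)/\delta$. Each $D_i$ is $2L$-Lipschitz on $\mathbb B$ and is at most $L\|y\|^2$. Thus $L^{-1/2}\mathbb B\subseteq W\subseteq\mathbb B$, and a membership test for $W$ costs $|S|$ queries.

**Lemma B.1.** *Let $\tau=M|S|/(C_0d\Lambda)$ for a large constant $C_0$. With probability at least $1-2\delta$, we have $x^*\in W$, and every $y\in W$ satisfies*

$$h(y)\stackrel{\rm def}=\frac1n\sum_i\min\{D_i(y),\tau\}\le5M .$$

*Proof.* The normalization gives $\frac1n\sum_iD_i(x^*)\le1+l/2$. The first claim follows from Markov's inequality.

Take a $\frac1{2L}$-net of $\mathbb B$ with at most $(6L)^d$ points. Suppose a net point $y'$ has $h(y')>4M$. By the Chernoff bound, the mean of $\min\{D_i(y'),\tau\}$ over $S$ is at most $2M$ with probability at most $e^{-|S|M/(2\tau)}=e^{-C_0d\Lambda/2}$. With probability $1-\delta$, this happens at no net point.

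If $y\in W$, its nearest net point has sample mean at most $M+1\le2M$. Therefore $h(y)\le4M+1\le5M$. ∎

### B.1 Tools

Let $A(\theta)=\log\int_We^{\langle\theta,y\rangle}dy$, and let $\pi_\theta$ be the distribution on $W$ with density $e^{\langle\theta,y\rangle-A(\theta)}$. The entropic barrier is the convex conjugate $b=A^*$. When $\theta=\nabla b(x)$, the distribution $\pi_\theta$ has mean $x$ and covariance $\nabla^2A(\theta)=\nabla^2b(x)^{-1}$. Write $\|v\|_x^2=v^\top\nabla^2b(x)v$, and write $\|\cdot\|_x^*$ for the dual norm.

The function $b$ is a $d$-self-concordant barrier [4, 6]. We use these standard consequences [16, Chapter 4], [17].

- **(F1)** If $s=\|y-x\|_x<1$, then $y\in\operatorname{int}W$ and $(1-s)^2\nabla^2b(x)\preceq\nabla^2b(y)\preceq(1-s)^{-2}\nabla^2b(x)$. The same Hessian comparison holds for $A$ in its own local norm.
- **(F2)** For $x\in\operatorname{int}W$, $y\in W$ and $\lambda\in[0,1)$, we have $\|\nabla b(x)\|_x^*\le\sqrt d$, $\langle\nabla b(x),y-x\rangle\le d$, and $b(x+\lambda(y-x))\le b(x)+d\log\frac1{1-\lambda}$. At the centroid $c$, which minimizes $b$, we have $\|y-c\|_c\le3d$.

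We need three further facts.

- **(F3)** A log-concave distribution gives mass at least $1/e-\rho$ to any closed halfspace that contains a point within Mahalanobis distance $\rho$ of its mean. Its standardized one-dimensional marginals have bounded fourth moments [15, Section 5].
- **(F4)** One can sample from $\pi_\theta$ to total variation error $\delta'$ with $\operatorname{poly}(d,\log(2L),\log(2+\|\theta\|),\log\frac1{\delta'})$ membership tests [14].
- **(F5)** Let $\mathcal E$ be an ellipsoid with center $y$, let $g\ne0$, and let $\omega=\max_{u\in\mathcal E}\langle g,u-y\rangle$. The set $\{u\in\mathcal E:\langle g,u-y\rangle\le\omega/(2d)\}$ lies in a computable ellipsoid of volume at most $e^{-\Omega(1/d)}\operatorname{vol}\mathcal E$ [10, Section 3.3].

We take the error in (F4) so small that, with probability $1-\delta$, all samples agree with exact ones under a coupling.

**Lemma B.2.** *Let $y\in\operatorname{int}W$ and $\eta\le1/100$. Suppose we know $\theta$ with $\|\theta-\nabla b(y)\|_y^*\le1/10$. Using $\operatorname{poly}(d,1/\eta,1/\delta')$ samples, with probability $1-\delta'$ we can reduce this error to $\eta$ and compute $H$ with $H/2\preceq\nabla^2b(y)\preceq2H$.*

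*Proof.* For the analysis, choose coordinates in which $\nabla^2b(y)=I$, and let $\theta^*=\nabla b(y)$. By (F1), $0.81I\preceq\nabla^2A\preceq1.24I$ within distance $1/10$ of $\theta^*$.

By (F3) and Chebyshev's inequality, polynomially many samples from $\pi_\theta$ give a mean estimate $\hat y$ and a covariance estimate $\hat\Sigma$ with errors at most $\eta/10$. Set $\theta^+=\theta+\hat\Sigma^{-1}(y-\hat y)$. Let $\bar\Sigma$ be the average of $\nabla^2A$ over the segment $[\theta^*,\theta]$. Then

$$\theta^+-\theta^*=\hat\Sigma^{-1}\big[(\hat\Sigma-\bar\Sigma)(\theta-\theta^*)+\nabla A(\theta)-\hat y\big].$$

Hence $\|\theta^+-\theta^*\|\le0.55\|\theta-\theta^*\|+\eta/8$. Repeat $O(\log\frac1\eta)$ times, and take $H=\hat\Sigma^{-1}$. ∎

### B.2 One step

Fix $r=1/100$, $\zeta=r^2/400$ and $\eta=\zeta/(5d)$. Write $V=V_t=tf+b$. Note that $t\le44d^2$ throughout.

At the current point $x$, use Lemma B.2 to obtain $\theta$ with error at most $1/100$, and a matrix $H$. Define $|v|=\sqrt{v^\top Hv}$, with dual norm $|\cdot|_*$. Set

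$$E=\{y:|y-x|\le r\},\qquad E'=\{y:|y-x|\le2r\}.$$

Property (F1) has three consequences:

- On $E'$ we have $H/3\preceq\nabla^2b\preceq3H$.
- The vector $\theta$ is a valid input to Lemma B.2 at every $y\in E$.
- The set $E'$ lies within Mahalanobis distance $1/10$ of the mean of $\pi_\theta$.

**Lemma B.3.** *After $O(n\Lambda)$ queries, and except with probability $e^{-\Omega(\Lambda)}$, the following holds. For any $y\in E$, we can compute $g$ with $|g-\nabla V(y)|_*\le\eta$, with probability $1-\delta'$. This takes one call to Lemma B.2 and $(\sqrt n+(1+l)^2)\operatorname{poly}(d,\Lambda,1/\delta')$ further queries.*

*Proof.* Draw $k=\Theta(\Lambda)$ probes $y_j$ from $\pi_\theta$, and set $u_i=\max_jD_i(y_j)$. By (F3) and Lemma 4.2, $D_i\le u_i$ on $E'$. Hence $|\nabla D_i|_*\le u_i/r$ on $E$.

Call $i$ *heavy* if $u_i>\tau$, and *light* otherwise. The probes lie in $W$. By Lemma B.1, there are at most $5kMn/\tau=O(d\Lambda^2\sqrt n)$ heavy indices, and

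$$U\stackrel{\rm def}=\frac1n\sum_{i\text{ light}}u_i\le\sum_jh(y_j)\le5kM .$$

We have $\nabla f(y)=\nabla f(0)-ly+\frac1n\sum_i\nabla D_i(y)$. Compute the heavy terms exactly. For the light terms, sample $i$ proportionally to $u_i$ and use $\frac U{u_i}\nabla D_i(y)$. This estimator is unbiased and has dual norm at most $U/r$. By Chebyshev's inequality, $O\big((tU/(r\eta))^2/\delta'\big)$ samples suffice. Lemma B.2 supplies $\nabla b(y)$. ∎

**Lemma B.4.** *Let $K=\{u\in E:V(u)\le\min_EV+\eta\}$. With $O(d^2\Lambda)$ gradient estimates from Lemma B.3, we can find $y\in E$ such that*

$$\langle\nabla V(y),y-u\rangle\le\zeta\qquad\forall u\in K.\tag{B.1}$$

*In particular, $V(y)\le\min_EV+\zeta$.*

*Proof.* Maintain an ellipsoid $\mathcal E\supseteq K$, starting from $E$. If its center $y$ is outside $E$, make a central cut that keeps $E$. Otherwise compute $g$.

Every $u\in K$ satisfies $\langle g,u-y\rangle\le V(u)-V(y)+\eta\le2\eta$. If $\max_{u\in\mathcal E}\langle g,u-y\rangle>4d\eta$, apply (F5), which keeps $K$. Otherwise stop. By the symmetry of $\mathcal E$, the left side of (B.1) is then at most $4d\eta+\eta\le\zeta$.

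The oscillation of $V$ on $E$ is $O(d^2L)$. So $K$ contains a copy of $E$ scaled by $\Omega(\eta/(d^2L))$, which bounds the number of cuts by $O(d^2\Lambda)$. ∎

This $y$ is the next iterate. Call the step *long* if $|y-x|>r/2$, and *short* otherwise.

**Lemma B.5.** *A long step decreases $V$ by at least $r^2/64$. After a short step,*

$$V(y)\le\min V+\zeta,\qquad t\big(f(y)-f(x^*)\big)\le2d,\qquad t\langle\nabla f(y),y-x^*\rangle\le11d^2 .$$

*Proof.* Suppose $u\in E$ and $|u-y|\ge r/2$. Since $V$ is $\frac13$-strongly convex on $E$ in the norm $|\cdot|$,

$$V(y)-\zeta\le V\big(\tfrac{u+y}2\big)\le\tfrac12\big(V(u)+V(y)\big)-\tfrac{r^2}{96}.$$

Thus $V(u)\ge V(y)+r^2/64$. Taking $u=x$ proves the claim for long steps.

After a short step, this inequality applies to every boundary point of $E$. By convexity, $\{V\le V(y)+\zeta\}\subseteq E$. This proves the first inequality. It also shows that $K$ equals the global level set $\{V\le\min V+\eta\}$.

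For the second inequality, (F2) gives

$$V(y)-\zeta\le V\big(\tfrac{y+x^*}2\big)\le V(y)-\tfrac t2\big(f(y)-f(x^*)\big)+d\log2 .$$

For the third, let $\bar x$ minimize $V$, and put $\lambda=\eta/(2d)$ and $u=\bar x+\lambda(x^*-\bar x)$. Since $f(u)\le f(\bar x)$, (F2) shows that $u\in K$. We have $y-u=(1-\lambda)(y-\bar x)+\lambda(y-x^*)$ and $\langle\nabla V(y),y-\bar x\rangle\ge0$. So (B.1) gives

$$\langle\nabla V(y),y-x^*\rangle\le\zeta/\lambda=10d^2 .$$

Adding $\langle\nabla b(y),x^*-y\rangle\le d$ completes the proof. ∎

### B.3 Counting the steps

*Proof of Theorem 5.1.* Start at the mean of polynomially many uniform samples from $W$. With probability $1-\delta$, it is within $1/100$ of the centroid $c$ in $\|\cdot\|_c$. Then $\theta=0$ is a valid input to Lemma B.2. Also $V_{1/L}$ is within $O(1)$ of its minimum there, so only $O(1)$ long steps occur at $t_0=1/L$.

Let $\gamma=1/\sqrt d$ and $t_k=t_0(1+\gamma)^k$. Let $x_k$ be the result of the short step at $t_k$, and put $e_k=t_k(f(x_k)-f(x^*))\in[0,2d]$. Suppose $n_{k+1}$ long steps occur at $t_{k+1}$. A short step increases $V$ by at most $\zeta$, so

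$$\begin{aligned}\tfrac{r^2}{64}n_{k+1}-\zeta&\le V_{t_{k+1}}(x_k)-V_{t_{k+1}}(x_{k+1})\\&\le\zeta+\gamma t_k\big(f(x_k)-f(x_{k+1})\big)\le\zeta+\gamma(e_k-e_{k+1})+\gamma^2e_{k+1}.\end{aligned}$$

There are $O(\sqrt d\,\Lambda)$ values of $k$, and $\gamma^2e_{k+1}\le2$. Telescoping shows that the epoch has $O(\sqrt d\,\Lambda)$ steps.

By (F2), $\nabla^2b(c)\preceq O(d^2L)I$. By (F1), each step changes the Hessian by at most a constant factor. So every $\theta$ that we use has $\log(2+\|\theta\|)=\operatorname{poly}(d,\Lambda)$, as needed for (F4). Lemmas B.2 and B.3 are called $\operatorname{poly}(d,\Lambda)$ times, so we may take $\delta'=1/\operatorname{poly}(d,\Lambda)$.

With probability $1-O(\delta)$, the epoch therefore returns $y$ with $\langle\nabla f(y),y-x^*\rangle\le1/2$, using

$$O(n\sqrt d\,\Lambda^2)+\big(\sqrt n+(1+l)^2\big)\operatorname{poly}(d,\Lambda)$$

queries. We abort if this budget is exceeded. The term with $\sqrt n$ is absorbed by the inequality $\sqrt n\,X\le n+X^2$.

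Finally, suppose a snapshot $z$ of the original problem satisfies $\langle\nabla f(z),z-x^*\rangle\le\Delta$. Running an epoch on the functions $\Delta^{-1}f_i(z+\sqrt{\Delta/\sigma}\,x)$ halves $\Delta$. Initially $\Delta=L\Theta$, so after $O(\Lambda)$ epochs we have $f(z)-f(x^*)\le\Delta\le\varepsilon$. ∎

## C Lower Bound Analysis for Section 6

### C.1 Gaussian sharing

To *share* a number $F$ among $m$ parties at scale $\omega$, give party $i$ the value $F+\omega(g_i-\bar g)$. Here the $g_i$ are independent standard Gaussians and $\bar g$ is their average. The shares average to $F$ exactly. If $k$ shares with sum $\Sigma$ have been read, any further share has conditional law

$$\mathcal N\Big(\frac{mF-\Sigma}{m-k},\ \omega^2\Big(1-\frac1{m-k}\Big)\Big).\tag{C.1}$$

Call this read *early* if $k<\lfloor m/2\rfloor$, and *late* otherwise. Rereading a share returns its stored value. In the *blind experiment*, early reads are drawn from (C.1) with $F$ replaced by $0$, and late reads are drawn from (C.1) as written.

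**Lemma C.1.** *Share finitely many numbers in $[-B,B]$ independently at scale $\omega=200B\sqrt R$. For any adaptive procedure that makes at most $R$ early reads, the true and blind transcripts are within total variation distance $0.01$.*

*Proof.* At an early read, $m-k\ge m/2+1\ge2$. The two conditional means differ by at most $2B$, and the common variance is at least $\omega^2/2$. So the read contributes at most $4B^2/\omega^2$ to the KL divergence. Late reads contribute zero. The chain rule and Pinsker's inequality bound the distance by $\sqrt{2R}\,B/\omega\le0.01$. ∎

### C.2 Proof of Theorem 6.1

By (3.1), we may assume that $d$ is large. Fix an algorithm with at most $N=\lfloor nd/4\rfloor$ queries.

**The instance.** Let $p=d^4$, $a=1/(20p)$, $\sigma=a/(4d)$ and $\Theta=4d$. Draw $u$ uniformly from $\{1/p,2/p,\dots,1\}^d$. Define

$$F_\circ(x)=2\|x\|_\infty-2,\qquad F_u(x)=\max\{\|x-u\|_\infty,\ F_\circ(x)\},\qquad G_u=F_u-F_\circ .$$

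The function $F_u$ is convex and $2$-Lipschitz in $\ell_\infty$. The function $G_u$ takes values in $[0,3]$ and vanishes outside $[-3,3]^d$.

Let $\phi_1$ be the uniform density on $[-\frac{ad}{d+1},\frac{ad}{d+1}]$, convolved with a smooth bump density of half-width $\frac a{d+1}$. Put $\phi(x)=\prod_j\phi_1(x_j)$. This is a density on $[-a,a]^d$. Since $\phi_1\le(1+1/d)/(2a)$, all partial derivatives of $\phi$ of order at most three are bounded by $d^{O(1)}(2a)^{-d}$.

Let $\Gamma=h\mathbb Z^d\cap[-3,3]^d$, where $h=a/J$ and $J\ge d$ is a large integer. The *window* $x+[-a,a]^d$ contains at most $K=(2J+1)^d$ points of $\Gamma$, and $h^d(2a)^{-d}\le2/K$.

For each $c\in\Gamma$, share $G_u(c)$ among the $n$ components at scale $\omega=600\sqrt{NK}$. Call the shares $Y_{i,c}$, and set

$$f_i(x)=(F_\circ*\phi)(x)+h^d\sum_{c\in\Gamma}Y_{i,c}\,\phi(x-c)+\sigma\|x\|^2 .$$

**The average.** As $J\to\infty$, the Riemann sum $h^d\sum_cG_u(c)\phi(x-c)$ converges to $G_u*\phi$ uniformly, together with its first two derivatives. Fix $J$ so that, for every $u$, the errors in value and in Hessian are at most $\sigma$.

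Then $f$ is $\sigma$-strongly convex, and $|f(x)-F_u(x)-\sigma\|x\|^2|\le3a$. Thus $f(u)\le4a$, while $f(x)\ge7a$ whenever $\|x-u\|_\infty\ge1/(2p)$. It follows that $\|x^*\|^2\le\Theta$, and that any point with error at most $\sigma\Theta=a$ rounds to $u$.

**The components.** We have $\|\nabla^2f\|\le d^{O(1)}$. The difference $f_i-f$ is a centered Gaussian field supported in $[-4,4]^d$, whose coefficients are independent over $c$. At any point, each of its partial derivatives of order at most three has standard deviation at most

$$\omega\sqrt K\cdot\frac2K\cdot d^{O(1)}\le\sqrt n\,d^{O(1)} .$$

This bound does not depend on $J$. The bound on third derivatives shows that the increment of each second derivative between $x$ and $y$ has standard deviation at most $\sqrt n\,d^{O(1)}\|x-y\|$.

Apply Dudley's inequality in its tail form [21, Theorem 8.1.6] to each of these $nd^2$ fields. Since $\log n\le d$, with probability at least $0.99$ we have $\|\nabla^2f_i(x)\|\le\sigma\sqrt n\,d^{O(1)}$ for all $i$ and $x$. On this event the instance belongs to the class, provided $C$ is large. A correct algorithm would therefore identify $u$ with probability at least $0.66$.

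**Simulation by cube queries.** A query $(i,x)$ reads only the shares $Y_{i,c}$ in its window. By Lemma C.1, applied for each fixed $u$, we may pass to the blind experiment at a cost of $0.01$. There, $u$ is needed only for late reads.

Initially, no grid point is marked. Just before a late read at an unmarked point $c$, ask for the restriction of $F_u$ to the cube $c+[-2a,2a]^d$, and mark all grid points in this cube. At that moment more than $n/2$ queries, including the current one, have $c$ in their windows. Charge the cube to those queries. Their windows are now entirely marked, so they are never charged again. Hence at most $2N/n\le d/2$ cubes are requested.

**Counting.** Fix all randomness other than $u$. For a cube with center $c$, let $\rho=\|c-u\|_\infty$, and call a coordinate $j$ *active* if $|c_j-u_j|\ge\rho-4a$. The active coordinates and their values determine $F_u$ on the cube.

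Given $c$, the number $\rho$ has at most $dp$ possible values. Since $4a<1/p$, an active value $u_j$ is determined by $c$, $\rho$, and whether $u_j\ge c_j$.

The whole run is therefore determined by the values of $\rho$, together with the first time (if any) at which each coordinate is active and its side at that time. So the fraction of vectors $u$ that are identified correctly is at most

$$\frac{(dp)^{d/2}(d+1)^d}{p^d}=\Big(\frac{d+1}{d^{3/2}}\Big)^d\le0.01 .$$

The true success probability is at most $0.02$, a contradiction. ∎

## D Lower Bound Analysis for Section 7

Set

$$\beta=\frac{d^{-\alpha}}8,\quad\gamma=4\sqrt{\frac{\log(nd)}d},\quad T=\Big\lfloor\frac\beta{2\gamma}\Big\rfloor,\quad q=6+\Big\lceil\frac8\alpha\Big\rceil,\quad\sigma=d^{-3},\quad\Theta=d^2 .$$

By (3.1), we may assume that $T\ge1$ and that $d$ is large. In particular, $\log n\le d$ and $T\le\sqrt d$. We show that $nT/20$ queries do not suffice.

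### D.1 The wall

Draw a uniformly random orthonormal sequence $v_1,\dots,v_T$. For $0\le k\le T$, define

$$z_k=\sum_{j=1}^k(3T-j)v_j,\qquad W_k=\operatorname{conv}\bigcup_{j=0}^k\big(z_j+(T-j)\mathbb B\big),\qquad w_k(x)=\operatorname{dist}(x,W_k)^2 .$$

Write $w=w_T$, and note that $W_T\subseteq(d-1)\mathbb B$. The function $w$ is convex and $2$-smooth, and $\|\nabla w\|=2\sqrt w$.

Call $x$ *$k$-generic* if $|\langle v_j,x\rangle|\le\gamma\|x^\perp\|$ for all $j>k$. Here $x^\perp$ is the component of $x$ orthogonal to $v_1,\dots,v_k$.

**Lemma D.1.** *If $x$ is $k$-generic, then $w$ and $w_k$ have the same value and gradient at $x$. If also $w(x)\le1$, then $|\langle v_j,x\rangle|\le\beta$ for all $j>k$.*

*Proof.* Let $y$ be the projection of $x$ onto $W_k$, and put $e=x-y$. The set $W_k$ is invariant under orthogonal maps that fix $v_1,\dots,v_k$. So $e^\perp$ is a multiple of $x^\perp$, and $|\langle v_j,e\rangle|\le\gamma\|e\|$ for $j>k$. Since $3T\gamma\le1$, every $j>k$ satisfies

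$$\langle z_j,e\rangle+(T-j)\|e\|\le\langle z_k,e\rangle+(T-k)\|e\|\le\langle y,e\rangle .$$

Thus $y$ is also the projection of $x$ onto $W_T$, which proves the first claim. For the second, $\|x^\perp\|\le\|y^\perp\|+1\le2T$ and $2T\gamma\le\beta$. ∎

### D.2 The links

Define

$$P(s,a)=\sum_{h=3}^q\binom qh s^{h-3}(-a)^{q-h},\qquad R(s,a)=(s-a)_+^q-s_+^3P(s,a).$$

Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

It is convenient to treat the wall value as an extra variable. Let $\xi=(x,\nu)\in\mathbb R^{d+1}$ and $\Omega=d\,\mathbb B\times[0,1]$. For $1\le j\le T$, define the affine functions

$$a_0=3T,\qquad a_j=\langle v_j,x\rangle,\qquad s_j=a_{j-1}-1-2d\nu .$$

Write $P_j=P(s_j,a_j)$, $R_j=R(s_j,a_j)$ and $\chi_j=\chi(a_j/\beta)$. On $\Omega$ we have $|s_j|\le4d$. The *$C^2$ norm* of a function will mean the largest norm of its value, gradient or Hessian on $\Omega$.

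**Lemma D.2.** *The $C^2$ norm of $\sum_j\chi_jR_j$ is at most $\sigma/5$.*

*Proof.* Let $|a|\le2\beta$ and $|s|\le4d$. There are three cases.

- If $s\le-2\beta$, then $R=0$.
- If $s\ge2\beta$, then $R=\sum_{h\le2}\binom qh s^h(-a)^{q-h}$.
- If $|s|\le2\beta$, both terms of $R$ and their partial derivatives up to order two are at most $q^2(4\beta)^{q-2}$ in absolute value.

In every case, $R$ and its partial derivatives up to order two are $O(q^4d^2(4\beta)^{q-4})$. Multiplying by $\chi(a/\beta)$ costs a factor $O(\beta^{-2})$. Since $4\beta=d^{-\alpha}/2$, the result is $O(q^42^{-q}d^{2-\alpha(q-6)})=O(d^{-6})$.

Composing with $(s_j,a_j)$ costs a factor $O(d^2)$, and there are $T\le\sqrt d$ terms. The total is $O(d^{-3.5})\le\sigma/5$. ∎

### D.3 The instance

Fix an integer $1\le m\le n$. Draw independent uniform subsets $O_1,\dots,O_T\subseteq[n]$ of size $m$. The members of $O_j$ are the *owners* of link $j$.

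There are at most $(d+2)^q$ monomials of degree at most $q$ in $\xi$, and each coefficient of $P_j$ is at most $(5d)^q$ in absolute value. Share the coefficient of every such monomial in $P_j$ among the owners, at scale

$$\omega=200(5d)^q\sqrt{Tm(d+2)^q}.$$

This gives polynomials $Y_{i,j}$, for $i\in O_j$, whose average is $P_j$. By a Gaussian tail bound, with probability at least $0.99$ all of them have $C^2$ norm at most a fixed number $S=\sqrt m\,d^{O(q)}$. Call this event $\mathcal G$.

Let $p(\xi)=100d^2+\|\xi\|^2$, and define

$$\Psi_i(\xi)=\sum_{j=1}^T\Big[\frac nm\mathbf 1_{i\in O_j}\,(s_j)_+^3\,(Y_{i,j}+Sp)\ -\ S(s_j)_+^3\,p\ +\ (1-\chi_j)R_j\Big].\tag{D.1}$$

On $\mathcal G$, each $\Psi_i$ has $C^2$ norm at most a fixed number $A=\frac n{\sqrt m}d^{O(q)}$. We may take $A\ge4d$. The components are

$$f_i(x)=\Psi_i\big(x,w(x)\big)+A\,w(x)+\sigma\|x\|^2 .\tag{D.2}$$

Averaging (D.1) gives

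$$\frac1n\sum_i\Psi_i=\sum_j(s_j-a_j)_+^q-\sum_j\chi_jR_j .\tag{D.3}$$

We also use a *convex variant*. It has $m=1$, no shares, and $\Psi_i=n\sum_{j:\,i\in O_j}(s_j-a_j)_+^q$ in (D.2). Its average is (D.3) without the last sum.

**Lemma D.3.** *There is $B=d^{O(1/\alpha)}$, independent of $m$ and $n$, such that the following holds on $\mathcal G$. The function $f$ is $\sigma$-strongly convex. Each $f_i$ is $(\sigma Bn/\sqrt m)$-upper smooth and $(\sigma B\sqrt m)$-lower smooth. In the convex variant, each $f_i$ is convex.*

*Proof.* If $w(x)\ge1$, then $|a_j|\le d\,w(x)$. So $s_j\le-1$ and $s_j-a_j\le-1$ at $(x,w(x))$, and all link terms vanish near $x$. It remains to consider $w(x)<1$, where $(x,w(x))\in\Omega$.

We first show that $(s_j)_+^3(Y_{i,j}+Sp)$ is convex on $\Omega$. Put $g=p+Y_{i,j}/S$, and let primes denote derivatives along a unit direction. We have $g\ge99d^2$, $|g'|\le5d$ and $g''\ge1$. For $s=s_j>0$,

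$$(s^3g)''=s\,\big(6g\,s'^2+6g'ss'+g''s^2\big)\ge0,$$

because $36g'^2\le24gg''$. The other terms of (D.1) have $C^2$ norm at most $\sqrt m\,d^{O(q)}$. Hence $\nabla^2\Psi_i\succeq-\sqrt m\,d^{O(q)}I$ on $\Omega$.

The function $f_i$ has a locally Lipschitz gradient. Almost everywhere,

$$\nabla^2f_i=J^\top(\nabla^2\Psi_i)J+(A+\partial_\nu\Psi_i)\nabla^2w+2\sigma I,$$

where $J$ is the Jacobian of $x\mapsto(x,w(x))$. We have $\|J\|^2\le5$, $0\le A+\partial_\nu\Psi_i\le2A$ and $0\preceq\nabla^2w\preceq2I$. This gives both smoothness bounds, and convexity in the convex variant. Averaging over $i$ and using (D.3) and Lemma D.2 gives $\nabla^2f\succeq\sigma I$. ∎

**Lemma D.4.** *We have $\|x^*\|^2\le\Theta$. If $x$ is $k$-generic for some $k<T$, then $f(x)-f(x^*)\ge1/2>\sigma\Theta$.*

*Proof.* At $z_T$ we have $w=0$ and $s_j=a_j$ for all $j$. Thus $f(x^*)\le f(z_T)\le\sigma/5+\sigma d^2\le1/4$. On the other hand, every $x$ satisfies

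$$f(x)\ge A\,w(x)+\sum_j(s_j-a_j)_+^q-\sigma/5 .$$

If $w(x)\ge1/(4d)$, the right side is at least $3/4$. In particular $w(x^*)<1$, so $\|x^*\|\le d$.

If $w(x)<1/(4d)$ and $x$ is $k$-generic with $k<T$, Lemma D.1 gives $|a_T|\le\beta$. Then

$$\sum_j(s_j-a_j)=2T-a_T-2dT\,w(x)\ge T .$$

Some summand is at least $1$, so again $f(x)\ge3/4$. ∎

### D.4 Proof of Theorem 7.1

**Choosing $m$.** For large $C$, the hypothesis gives $N_2\ge4nB^2$. If $\mu<2\sigma B$, then $L\ge\sigma Bn$, and we use the convex variant.

Otherwise, take $m=\min\{n,\lfloor(\mu/(2\sigma B))^2\rfloor\}$. Then $\sigma B\sqrt m\le\mu/2\le\min\{L,l\}$. If $m=n$, this covers both smoothness parameters. If $m<n$, then $\sqrt m\ge\mu/(4\sigma B)$, so $\sigma Bn/\sqrt m\le4\sigma^2B^2n/\mu\le L$.

In every case, the instance belongs to the class on $\mathcal G$. A correct algorithm would therefore succeed on it with probability at least $0.66$.

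**The truncated oracle.** Fix an algorithm with $N\le nT/20$ queries. Divide its run into stages $k=0,1,\dots,T-1$. Stage $k$ ends with the query that brings the number of distinct members of $O_{k+1}$ queried during that stage to $\lfloor m/2\rfloor+1$. Stop the run if stage $T-1$ ends.

In stage $k$, the *truncated oracle* answers from (D.1) and (D.2) with three changes:

- It uses $w_k$ in place of $w$.
- It omits all links $j\ge k+2$.
- It omits the term $(1-\chi_{k+1})R_{k+1}$. This change is not needed in the convex variant.

At a $k$-generic point, the truncated answer equals the true answer. Indeed, the wall terms agree by Lemma D.1. If $w(x)\ge1$, all link terms vanish. Otherwise $|a_j|\le\beta$ for all $j>k$. Then $s_j<0$ and $s_j-a_j<0$ for $j\ge k+2$, and $1-\chi_{k+1}$ vanishes together with its gradient.

Call a truncated run *good* if stage $T-1$ does not end, and every query and the output are $k$-generic for the stage $k$ in which they are made. By induction on the queries, a good truncated run equals the true run. By Lemma D.4, its output is not an $\varepsilon$-minimizer. It remains to show that good runs are likely.

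**Genericity.** A query to component $i$ in stage $k$ reads the coefficients of $Y_{i,j}$ for those $j\le k+1$ with $i\in O_j$. There are at most $Tm(d+2)^q$ shares in total. Apply Lemma C.1 conditionally on the vectors and the owners, and pass to the blind experiment at a cost of $0.01$.

The first late read for link $k+1$ occurs when the last query of stage $k$ is answered. In the convex variant, this is the first time that link $k+1$ is used at all. Until then, the blind run is a function of $v_1,\dots,v_k$ and of randomness that is independent of all the vectors.

Conditionally on these, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. It violates genericity at a given point with probability at most $2e^{-d\gamma^2/4}=2(nd)^{-4}$. A union bound over the at most $(N+1)T^2$ choices of time, $k$ and $j$ shows that genericity fails with probability at most $0.01$.

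**Stage lengths.** At the start of stage $k$, the set $O_{k+1}$ is independent of the run so far. During the stage, the answers depend on this set only through the membership of the queried indices. By symmetry, the first $\lfloor n/10\rfloor$ queries of the stage meet at most $m/10$ distinct owners in expectation. So the stage ends within $n/10$ queries with probability at most $1/5$.

If all $T$ stages end within $nT/20$ queries, then at least $T/2$ of them have length at most $n/10$. By Markov's inequality, this has probability at most $2/5$.

The algorithm therefore succeeds with probability at most $0.42<0.66$. Hence $\mathcal Q>nT/20$, which proves the theorem. ∎
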